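# A short convergence proof for an inertial viscosity-proximal gradient method, with a corrected condition on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the strong convergence theorem of Jolaoso, Abass and Mewomo for an inertial viscosity-proximal gradient method with a demimetric mapping. The printed theorem places no asymptotic condition on the averaging weights $\theta_n$, and an example on the real line shows that it is false in that generality. We prove it with the one additional assumption $\alpha_n/(1-\theta_n)\to0$, where $\alpha_n$ are the viscosity weights. This assumption is weaker than the condition $\limsup\theta_n<1$ used tacitly in the original proof, and it is necessary whenever the ratio has a limit. Our proof uses one recursive estimate. It needs no preliminary proof of boundedness, no division into cases and no lemma on real sequences.

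*2020 Mathematics Subject Classification:* primary 47J25; secondary 47H10, 65K10.

*Key words and phrases:* proximal gradient method, demimetric mapping, inertial extrapolation, viscosity approximation, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset D$ are nonempty closed convex subsets of $H$. For a mapping $T\colon D\to H$ we put $F(T)=\{x\in D: Tx=x\}$. Such a mapping is called

1. *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$;
2. a *Meir–Keeler contraction* if for each $\varepsilon>0$ there is $\eta>0$ such that $\|x-y\|<\varepsilon+\eta$ implies $\|Tx-Ty\|<\varepsilon$;
3. *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in D$;
4. *$\eta$-inverse strongly monotone* ($\eta$-ism), where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|Tx-Ty\|^2$ for all $x,y\in D$;
5. *$\delta$-demimetric*, where $\delta<1$, if $F(T)\neq\emptyset$ and

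$$\langle x-p,x-Tx\rangle\ge\frac{1-\delta}{2}\|x-Tx\|^2,\qquad x\in D,\ p\in F(T).\tag{1.1}$$

Taking $\varepsilon=\|x-y\|$ shows that a Meir–Keeler contraction is nonexpansive. A bounded linear operator on $H$ is *strongly positive with coefficient* $\tau$ if it is $\tau$-strongly monotone. We do not require it to be self-adjoint.

We are concerned with the problem

$$\text{minimize}\quad\Phi(x):=g(x)+h(x),\qquad x\in H.\tag{1.2}$$

Here $h\colon H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g\colon H\to\mathbb R$ is convex and differentiable. We assume that $\nabla g$ is $\frac1L$-ism for some $L>0$, so that it is also $L$-Lipschitz. The solution set of (1.2) is denoted by $\Omega$. The proximal gradient method iterates the mappings $\operatorname{prox}_{\gamma h}(I-\gamma\nabla g)$, where $\operatorname{prox}_{\gamma h}x$ is the minimizer of $h+\frac1{2\gamma}\|\cdot-x\|^2$.

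Moudafi [8] obtained norm convergence of fixed point iterations by mixing in a contraction $f$ with vanishing weight. Marino and Xu [7] added a strongly positive operator $B$ to this viscosity method. In 2019, Jolaoso, Abass and Mewomo [5] combined these devices with the inertial step of Polyak [9] in the scheme

$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ u_n=(1-w_n)y_n+w_n\operatorname{prox}_{\gamma_nh}\big(y_n-\gamma_n\nabla g(y_n)\big),\\ x_{n+1}=P_C\big(\alpha_n\xi f(x_n)+\theta_nx_n+((1-\theta_n)I-\alpha_nB)T_{\lambda_n}u_n\big),\quad n\ge1,\end{cases}\tag{1.3}$$

where $P_C$ is the metric projection, $T$ is demimetric and $T_\lambda=(1-\lambda)I+\lambda T$. Their main result [5, Theorem 3.2] asserts that $\{x_n\}$ converges strongly to a specified point of $\Omega\cap F(T)$.

That statement allows any $\theta_n\in(0,1)$, and as printed it is false (Example 4.1). The gap is in [5, (3.15)], where the factor $1-\theta_n-\alpha_n\tau$ is dropped from a negative term. With the factor restored, the next step of that proof needs $\limsup\theta_n<1$.

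The proof in [5] first shows that the iterates are bounded, and then treats two cases by the method of Maingé [6]. A general convergence theorem for viscosity methods with quasi-nonexpansive mappings is given in [1]. The lemmas on real sequences of Saejung and Yotkaew [10] and of He and Yang [4] absorb the two cases; see also [2, Lemma 3.1]. The shortest treatments of related schemes known to us are those of Tan, Zhou and Li [12, Theorem 2.1], with inertia, and of Sulaver [11, Lemmas 2.1 and 2.2, Theorem 4.1], without it. Both use a recursion for norms to prove boundedness, then a second recursion for squared norms, and then a lemma on real sequences.

In this paper we prove the theorem of [5] under the additional assumption $\alpha_n/(1-\theta_n)\to0$, and we replace those three stages by one. If $z$ is the expected limit, we show directly that there is $\mu>0$ such that, for every $\varepsilon>0$,

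$$\|x_{n+1}-z\|\le\max\{\varepsilon,\ (1-\mu\alpha_n)\|x_n-z\|\}\qquad\text{for all large }n.$$

Convergence follows at once. Boundedness is needed only at the indices where this inequality might fail, and there the failure itself provides it.

The idea of examining the indices at which the distance to $z$ does not decrease is Maingé's [6]. The closest argument to ours is that of [11, Lemma 2.2], which also divides a residual by $\alpha_n$ and excludes bad indices by contradiction, but which starts from an a priori bound. Ratio conditions on vanishing relaxation parameters, with scalar examples showing their sharpness, also appear in [11].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The set $\hat F(T)$ consists of the weak limits of sequences $\{a_n\}\subset D$ with $a_n-Ta_n\to0$.

Besides Banach's contraction principle, the proof of the main theorem uses only the following textbook facts (see [3]). Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, and convex lower semicontinuous functions are weakly lower semicontinuous. The projection onto a nonempty closed convex set $K$ is nonexpansive, and for $p\in K$,

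$$p=P_Kx\iff\langle x-p,y-p\rangle\le0\quad\text{for all }y\in K.\tag{2.1}$$

The first-order optimality conditions for $p=\operatorname{prox}_{\gamma h}x$ and for $z\in\Omega$ are

$$h(p)-h(a)\le\tfrac1\gamma\langle x-p,p-a\rangle,\qquad h(z)-h(a)\le\langle\nabla g(z),a-z\rangle\qquad(a\in H).\tag{2.2}$$

The next two lemmas are standard, and each is proved by expanding a square. The second underlies Yamada's hybrid steepest descent method [13].

**Lemma 2.1.** *Let $x,x',z\in H$ and $s\in\mathbb R$ satisfy $\langle x-z,x-x'\rangle\ge\frac s2\|x-x'\|^2$. Then, for $t\ge0$,*

$$\|(1-t)x+tx'-z\|^2\le\|x-z\|^2-t(s-t)\|x-x'\|^2 .$$

**Proof.** The left side equals $\|x-z\|^2-2t\langle x-z,x-x'\rangle+t^2\|x-x'\|^2$. $\square$

**Lemma 2.2.** *Let $G$ be Lipschitz and $\eta$-strongly monotone, and let $0<\sigma<\eta$. Then $I-tG$ is $(1-\sigma t)$-Lipschitz for all sufficiently small $t>0$.*

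**Proof.** If $M$ is a Lipschitz constant of $G$, then

$$\|(x-y)-t(Gx-Gy)\|^2\le(1-2\eta t+M^2t^2)\|x-y\|^2 .$$

For small $t$ we have $1-2\eta t+M^2t^2\le(1-\sigma t)^2$ and $\sigma t<1$. $\square$

## 3. Main result

We begin with two familiar properties of a proximal gradient step (compare [3, Proposition 26.1] for the first), which we derive from a common inequality.

**Lemma 3.1.** *Let $z\in\Omega$, $y\in H$, $\gamma>0$ and $p=\operatorname{prox}_{\gamma h}(y-\gamma\nabla g(y))$. Then*

(i) $\langle y-z,y-p\rangle\ge\big(1-\frac{\gamma L}4\big)\|y-p\|^2$;

(ii) $\Phi(p)-\Phi(z)\le\big(\frac1\gamma+L\big)\|y-p\|\,\|p-z\|$.

**Proof.** By (2.2),

$$h(p)-h(z)\le\big\langle\tfrac1\gamma(y-p)-\nabla g(y),\,p-z\big\rangle .$$

Adding the convexity inequality $g(p)-g(z)\le\langle\nabla g(p),p-z\rangle$ gives (ii), since $\nabla g$ is $L$-Lipschitz. Adding instead $h(z)-h(p)\le\langle\nabla g(z),p-z\rangle$, and writing $\Delta=\nabla g(y)-\nabla g(z)$, we get

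$$\langle y-p,p-z\rangle\ge\gamma\langle\Delta,y-z\rangle-\gamma\langle\Delta,y-p\rangle\ge\frac\gamma L\|\Delta\|^2-\gamma\|\Delta\|\,\|y-p\|\ge-\frac{\gamma L}4\|y-p\|^2 .$$

Now add $\|y-p\|^2$ to both ends to obtain (i). $\square$

**Theorem 3.2.** *Let $g$ and $h$ be as in (1.2). Let $f\colon D\to H$ be nonexpansive, let $B$ be a strongly positive bounded linear operator on $H$ with coefficient $\tau$, and let $0<\xi<\tau$. Let $T\colon D\to H$ be $\delta$-demimetric with $\hat F(T)=F(T)$, and suppose that $\Gamma=\Omega\cap F(T)\cap C\ne\emptyset$.*

*Let $\alpha_n\in[0,1]$, $\beta_n,\theta_n\in[0,1)$, $w_n,\lambda_n\in(0,1]$ and $\gamma_n>0$. Let $\{x_n\}$ be generated by (1.3), where $x_1\in D$ and all $u_n\in D$, so that the scheme is defined. Assume that*

- (C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $\frac{\beta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$ *(in particular, $\alpha_n>0$ for large $n$)*;
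- (C3) $\liminf w_n>0$;
- (C4) $0<\liminf\gamma_n\le\limsup\gamma_n<\frac2L$;
- (C5) $0<\liminf\lambda_n\le\limsup\lambda_n<1-\delta$;
- (C6) $\alpha_n/(1-\theta_n)\to0$.

*Then $\{x_n\}$ converges strongly to the unique $z\in\Gamma$ such that*

$$\langle(B-\xi f)z,z-y\rangle\le0\qquad\text{for all }y\in\Gamma,\tag{3.1}$$

*or equivalently $z=P_\Gamma(I-B+\xi f)z$.*

**Proof.** *The point $z$.* A point $p\in D$ is fixed by $T$ if and only if it satisfies the inequality in (1.1) for all $x\in D$; for the "if" part, take $x=p$. These inequalities are affine in $p$, so $F(T)$ is closed and convex. So is $\Omega$, a sublevel set of $\Phi$, and hence so is $\Gamma$.

The mapping $G=B-\xi f$ is Lipschitz and $(\tau-\xi)$-strongly monotone. By (2.1), for every $t>0$ the solutions of (3.1) are exactly the fixed points of $P_\Gamma(I-tG)$. For small $t$ this mapping is a contraction of $\Gamma$, by Lemma 2.2. Thus $z$ exists and is unique, and $t=1$ gives the stated formula.

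*The estimate.* Put $p_n=\operatorname{prox}_{\gamma_nh}(y_n-\gamma_n\nabla g(y_n))$ and $v_n=T_{\lambda_n}u_n$, and let $m_n$ be the argument of $P_C$ in (1.3). Set

$$b=\xi f(z)-Bz,\qquad d_n=\|x_n-z\|,\qquad e_n=\|y_n-x_n\|,\qquad r_n=\|y_n-z\|-\|v_n-z\| .$$

Condition (C2) says that $e_n/\alpha_n\to0$. From now on, $n$ is sufficiently large.

Apply Lemma 2.1 to the step from $y_n$ to $u_n$, with $s=2-\gamma_nL/2$ by Lemma 3.1(i), and to the step from $u_n$ to $v_n$, with $s=1-\delta$ by (1.1). By (C3)–(C5), the coefficients $w_n(2-\gamma_nL/2-w_n)$ and $\lambda_n(1-\delta-\lambda_n)$ are at least some constant $c>0$. Hence

$$c\big(\|y_n-p_n\|^2+\|u_n-Tu_n\|^2\big)\le\|y_n-z\|^2-\|v_n-z\|^2 .\tag{3.2}$$

In particular, $r_n\ge0$.

Fix $\mu>0$ with $\sigma:=\xi+2\mu<\tau$, and put $k_n=1-\theta_n-\sigma\alpha_n$. By (C6), $k_n/\alpha_n\to\infty$, so $0<k_n\le1$ and $2\mu\alpha_n<1$. Lemma 2.2, applied to $B$ with $t=\alpha_n/(1-\theta_n)$, gives $\|(1-\theta_n)I-\alpha_nB\|\le k_n$. Since $\|v_n-z\|\le d_n+e_n-r_n$, the vector

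$$m_n-z-\alpha_nb=\theta_n(x_n-z)+\alpha_n\xi\big(f(x_n)-f(z)\big)+\big((1-\theta_n)I-\alpha_nB\big)(v_n-z)$$

has norm at most $(1-2\mu\alpha_n)d_n+e_n-k_nr_n$. As $z\in C$, (2.1) gives $d_{n+1}^2\le\langle m_n-z,x_{n+1}-z\rangle$. Therefore

$$d_{n+1}^2\le\big[(1-2\mu\alpha_n)d_n+e_n-k_nr_n\big]d_{n+1}+\alpha_n\langle b,x_{n+1}-z\rangle .\tag{3.3}$$

*Convergence.* Fix $\varepsilon>0$. It suffices to find $N$ such that

$$d_{n+1}\le\max\{\varepsilon,\ (1-\mu\alpha_n)d_n\}\qquad\text{for all }n\ge N.\tag{3.4}$$

Indeed, induction then gives $d_{n+1}\le\max\{\varepsilon,\ d_N\prod_{j=N}^n(1-\mu\alpha_j)\}$, and the product tends to $0$ by (C1).

Suppose that the inequality in (3.4) fails for all $n$ in an infinite set $J$. In the rest of the proof, $n$ runs through $J$. We have $d_{n+1}>\varepsilon$ and $d_{n+1}>(1-\mu\alpha_n)d_n$, so

$$(1-2\mu\alpha_n)d_n\le(1-\mu\alpha_n)^2d_n\le(1-\mu\alpha_n)d_{n+1}.$$

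Inserting this in (3.3) and dividing by $\alpha_nd_{n+1}$, we obtain

$$\mu d_{n+1}+\frac{k_n}{\alpha_n}\,r_n\le\frac{e_n}{\alpha_n}+\frac{\langle b,x_{n+1}-z\rangle}{d_{n+1}} .\tag{3.5}$$

The right side is at most $\|b\|+o(1)$, and both terms on the left are nonnegative. Hence $d_{n+1}$ and $d_n\le2d_{n+1}$ are bounded on $J$, and $r_n\to0$.

The right side of (3.2) is at most $2r_n(d_n+e_n)$, so $y_n-p_n\to0$ and $u_n-Tu_n\to0$. Since $e_n\to0$, each of $y_n,p_n,u_n,v_n$ differs from $x_n$ by a vector tending to $0$. The same holds for $x_{n+1}$, because $x_n\in C$ gives

$$\|x_{n+1}-x_n\|\le\|m_n-x_n\|\le\|v_n-x_n\|+\alpha_n\|\xi f(x_n)-Bv_n\|\to0 .$$

After shrinking $J$, all these sequences therefore converge weakly to one point $q\in C$. Then $q\in\hat F(T)=F(T)$. Moreover, Lemma 3.1(ii) and (C4) give $\Phi(q)\le\liminf\Phi(p_n)\le\Phi(z)$. Thus $q\in\Gamma$. Multiplying (3.5) by $d_{n+1}$ and using (3.1), we reach the contradiction

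$$0<\mu\varepsilon^2\le\frac{e_n}{\alpha_n}\,d_{n+1}+\langle b,x_{n+1}-z\rangle\longrightarrow\langle b,q-z\rangle\le0 .$$

This proves (3.4), and hence $x_n\to z$. $\square$

Taking $D=C$ gives the theorem of [5] with its missing hypothesis supplied.

**Corollary 3.3.** *Let $g$, $h$ and $B$ be as in Theorem 3.2, and let $0<\xi<\tau/2$. Let $f\colon C\to C$ be a Meir–Keeler contraction, and let $T\colon C\to C$ be $\delta$-demimetric with $\hat F(T)=F(T)$ and $\Gamma=\Omega\cap F(T)\neq\emptyset$. Suppose that the scheme (1.3) is defined, with $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$, $w_n,\theta_n,\lambda_n\in(0,1)$ and $\gamma_n>0$ satisfying (C1)–(C5). If $\limsup\theta_n<1$, or more generally if (C6) holds, then $\{x_n\}$ converges strongly to the unique solution $z=P_\Gamma(I-B+\xi f)z$ of (3.1).*

**Proof.** The mapping $f$ is nonexpansive and $F(T)\subset C$. Also, (C1) and $\limsup\theta_n<1$ imply (C6). So Theorem 3.2 applies. $\square$

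**Remark 3.4.** In [5], $f$ and $T$ are defined only on $C$, so the statement there already presupposes that $x_1\in C$ and $u_n\in C$. Theorem 3.2 also covers $D=H$, where the scheme is defined for all starting points. It also replaces the Meir–Keeler property by nonexpansiveness and $\xi<\tau/2$ by $\xi<\tau$, and it omits the assumption $\limsup w_n<1$ made in [5].

## 4. Applications and a counterexample

We indicate how the two problems considered in [5, Section 4] fit Theorem 3.2, and then show that (C6) cannot be omitted.

### 4.1 Variational inequalities for gradients

Let $h$ be the indicator function of $C$. Then $\operatorname{prox}_{\gamma h}=P_C$, and $\Omega$ is the set of $x\in C$ such that

$$\langle\nabla g(x),y-x\rangle\ge0\qquad\text{for all }y\in C.$$

Under the hypotheses of Theorem 3.2, the iterates converge strongly to a solution of this variational inequality that is also a fixed point of $T$. The unrelaxed choice $w_n=1$ is allowed.

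### 4.2 Proximal split feasibility

Let $A$ be a nonzero bounded linear operator from $H$ to a real Hilbert space $H'$. Let $R$ on $H$ and $S$ on $H'$ be proper, convex and lower semicontinuous, and suppose that

$$\Lambda=\{x\in\operatorname{argmin}R: Ax\in\operatorname{argmin}S\}\ne\emptyset .$$

For a fixed $\nu>0$, take $h=\nu R$ and $g(x)=\min_u\{\nu S(u)+\frac12\|u-Ax\|^2\}$. Then $g$ is convex and $\nabla g=A^*(I-\operatorname{prox}_{\nu S})A$. This gradient is $\|A\|^{-2}$-ism, because $I-\operatorname{prox}_{\nu S}$ is $1$-ism [3, Chapter 12].

We have $\Phi\ge\nu(\min R+\min S)$, with equality exactly on $\Lambda$, so $\Omega=\Lambda$. Under the remaining hypotheses of Theorem 3.2, with $L=\|A\|^2$, the iterates converge strongly to a point of $\Lambda\cap F(T)\cap C$.

### 4.3 The condition on the weights

**Example 4.1.** Let $H=C=D=\mathbb R$, and take

$$g=0,\quad h(x)=|x|,\quad T=B=I,\quad f\equiv4,\quad \xi=\tfrac14,\quad L=\tau=1,\quad\delta=0,$$

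$$\beta_n=0,\qquad\gamma_n=1,\qquad w_n=\lambda_n=\tfrac12 .$$

Then $\Gamma=\{0\}$. All hypotheses of [5, Theorem 3.2] hold for any $\theta_n\in(0,1)$ and any $\alpha_n\in(0,1]$ satisfying (C1). For $\alpha_n=\frac1{n+1}$ and $\theta_n=\frac n{n+1}$, the scheme becomes

$$x_{n+1}=\alpha_n+(1-\alpha_n)x_n .$$

Starting from $x_1=1$, we get $x_n=1\notin\Gamma$ for all $n\ge1$.

More generally, keep (C1) and suppose only that $1-\theta_n\le M\alpha_n$ for some constant $M$ and all large $n$. If $x_n\to0$, then for large $n$ we have $\operatorname{prox}_hx_n=0$ and $u_n=x_n/2$. Hence, for large $n$,

$$x_{n+1}-x_n=\alpha_n-\tfrac12(1-\theta_n+\alpha_n)x_n\ge\alpha_n\Big(1-\frac{M+1}2|x_n|\Big)\ge\frac{\alpha_n}2 .$$

Since $\sum_n\alpha_n=\infty$, this contradicts $x_n\to0$.

**Remark 4.2.** By the example, the conclusion of Theorem 3.2 fails for suitable data whenever $\liminf\alpha_n/(1-\theta_n)>0$. Thus, among weights satisfying (C1) for which $\alpha_n/(1-\theta_n)$ has a limit in $[0,\infty]$, condition (C6) is necessary and sufficient for the conclusion to hold for all admissible data. We make no claim of necessity when the ratio has no limit.
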